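# When Can the Regressors of a Partially Linear Model Be Selected Consistently?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency theorems for selecting the linear and nonlinear regressors of a partially linear model usually assume a smooth nonparametric component, smooth densities and a mixing rate. We determine what has to be assumed about the nonparametric component. Let the regressors lie in the unit cube and leave the fully nonparametric model unrestricted. In each proper submodel, let the nonparametric component belong to a given analytic (for instance Borel) class of continuous functions that are nonlinear in every argument. Then consistent selection is possible if and only if each class is a countable union of uniformly bounded sets of one of three kinds. For arbitrary designs the sets must obey Helly's selection principle. For designs with a density they must be Glivenko–Cantelli for Lebesgue measure. For designs with a bounded density they must be totally bounded in $L^2$.

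The condition is necessary already for independent data. When it holds, a rule based on leave-one-out cross validation is strongly consistent for absolutely regular processes with finite variance and martingale difference errors, however slowly they mix. The third condition also settles the choice between autoregressions of order one and two on $[0,1]$ with a bounded density. Absolute regularity cannot be replaced by ergodicity when the design is arbitrary.

KEY WORDS: Absolute regularity, Baire category, consistency, cross validation, Glivenko–Cantelli class, order determination.

## 1 Introduction

Consider a strictly stationary sequence $(Y_t,W_t)$, $t\in\mathbb Z$, with a real response $Y_t$ and candidate regressors $W_t\in[0,1]^d$, $d\ge2$. We observe it for $t=1,\dots,n$. Put $m(W_t)=E(Y_t|W_t)$ and $\epsilon_t=Y_t-m(W_t)$. A *structure* is a pair $a=(M,S)$ of disjoint subsets of $\{1,\dots,d\}$, which index the linear and the nonlinear regressors. It is *valid* if
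$$m(W)=\theta^TW_M+g(W_S)\quad a.s.\tag{1}$$
for some vector $\theta$ and some Borel function $g$.

List the structures by increasing $|S|$, then by increasing $|M|$, with remaining ties broken in a fixed way. The *true structure* is the first valid one. The last entry is the *full structure* $(\emptyset,\{1,\dots,d\})$, which is always valid.

For each nonempty proper subset $S$ we are given a class $\mathcal G_S\subset C([0,1]^S)$, and $\mathcal G_\emptyset$ consists of the constants. The prior knowledge about the model is the following.

**A1** If the true structure $(M,S)$ is not the full one, then (1) holds for it with some $g\in\mathcal G_S$.

Call $g$ *degenerate* if $g(z)=\theta z_i+h(z_{-i})$ for some $i\in S$, where $z_{-i}$ omits the $i$-th coordinate. Such a function cannot occur in A1, because an earlier structure would then be valid. We therefore delete the degenerate functions, which form a closed set, from every $\mathcal G_S$.

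Consistent selection by cross validation was studied by Cheng and Tong (1992) and Yao and Tong (1994) for nonparametric models, and by Avramidis (2003) and Gao and Tong (2004) for partially linear ones. Avramidis (2003), our starting point, assumes Hölder regression functions, Lipschitz densities, six moments and a polynomial rate of absolute regularity. Penalized selection (Bunea 2004) and recent significance tests (Lundborg, Kim, Shah, and Samworth 2024) also rely on smoothness or on rates of estimation.

Some restriction is unavoidable, although none is needed to estimate $m$ from independent data (Stone 1977). Shah and Peters (2020) ruled out nontrivial tests of conditional independence with uniform level. Sutherland (2026) ruled out pointwise consistent tests over all absolutely continuous laws, answering a question of Györfi, Linder, and Walk (2023). These results leave open where the boundary lies.

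We find the boundary under each of three assumptions on the design. Let $\lambda$ denote Lebesgue measure on a cube. Each assumption comes with its own notion of a *small* set of continuous functions.

| | The law of $W$ | A uniformly bounded set is *small* if |
|---|---|---|
| D1 | is arbitrary | every sequence in it has an everywhere convergent subsequence |
| D2 | has a density | it is Glivenko–Cantelli for $\lambda$ |
| D3 | has a bounded density | it is totally bounded in $L^2(\lambda)$ |

Our main result, theorem 2, says that consistent selection is possible exactly when every $\mathcal G_S$ is a countable union of small sets. Necessity is proved for analytic classes, that is, continuous images of Polish spaces. These include all Borel classes, and no convexity or linearity is required. The criterion is the same for independent data as for absolutely regular data with finite variance and martingale difference errors. Its form recalls the theorem of Benedek and Itai (1994) that nonuniform learnability requires a countable union of Vapnik–Chervonenkis classes.

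Section 2 constructs the selection rule. It differs from the two step procedure of Avramidis (2003), and we make no claim about its rate or its computational cost. Section 3 proves the characterization and gives examples. Section 4 treats order determination and the role of mixing.

## 2 Consistency of the regressors estimator

Fix one of D1–D3. Besides A1 we assume the following.

**A2** $EY_t^2<\infty$ and $E(\epsilon_t\mid W_t,(Y_s,W_s)_{s<t})=0$. We write $\sigma^2=E\epsilon_t^2$.

**A3** The absolute regularity coefficients of $(Y_t,W_t)$ satisfy $\beta(L)\to0$.

**A4** Every $\mathcal G_S$ is a countable union of small sets.

For a class $\mathcal F$, points $\xi_t$ and a finite index set $I$, let
$$\mathrm{Rad}(\mathcal F,\xi_I)=E_\zeta\sup_{f\in\mathcal F}\Big|\sum_{t\in I}\zeta_tf(\xi_t)\Big|,$$
where the $\zeta_t$ are independent fair signs. This quantity is increasing and subadditive in $I$.

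Put $[n]=\{1,\dots,n\}$. By symmetrization, a uniformly bounded class is Glivenko–Cantelli for $\mu$ (briefly, $\mu$-GC) if and only if $E\,\mathrm{Rad}(\mathcal F,\xi_{[n]})=o(n)$ for independent draws from $\mu$. The bounded differences inequality then gives $\mathrm{Rad}(\mathcal F,\xi_{[n]})=o(n)$ a.s. Subsets of $C([0,1]^S)$ are separable, so the suprema over them are measurable.

**Lemma 1** *Let $\mathcal F\subset C([0,1]^S)$ be uniformly bounded.*

*(a) These are equivalent: $\mathcal F$ is small under D1; it is $\mu$-GC for every $\mu$; it is totally bounded in $L^1(\mu)$ for every $\mu$.*

*(b) If $\mathcal F$ is $\lambda$-GC, it is $\mu$-GC for every $\mu\ll\lambda$.*

**Proof of lemma 1** Both parts are known. Call $(f_k)$ independent at levels $\alpha<\alpha'$ if every finite pattern of inequalities $f_k<\alpha$ or $f_k>\alpha'$ holds at some point. Call it $\sigma$-independent if every infinite pattern does. Van Handel (2013, theorem 1.3) proves that, for a separable uniformly bounded class on a standard Borel space, each of the last two properties in (a) is equivalent to the absence of a $\sigma$-independent sequence.

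Such a sequence has no pointwise convergent subsequence. Conversely, a bounded sequence with no pointwise convergent subsequence has an independent subsequence (Rosenthal 1974). By continuity and compactness, this subsequence is $\sigma$-independent at slightly closer levels. This gives (a).

For (b), write $\gamma_n(\mu)=E\,\mathrm{Rad}(\mathcal F,\xi_{[n]})$. If $\mu\le C\lambda$, a draw from $\lambda$ can be generated as a draw from $\mu$ with probability $1/C$. Hence $\gamma_{\lceil2Cn\rceil}(\lambda)\ge(1-o(1))\gamma_n(\mu)$. A general $\mu\ll\lambda$ equals $(1-\delta)\mu'+\delta\mu''$, with $\delta$ arbitrarily small and $\mu'$ of bounded density. Then $\gamma_n(\mu)\le\gamma_n(\mu')+n\delta\sup_{\mathcal F}\|f\|_\infty$. ∎

We now define the estimator. By A4, write $\mathcal G_S$ as an increasing union of small sets $\mathcal H_{S,k}$. Under D1 or D2 put $\mathcal G_{S,k}=\mathcal H_{S,k}\cup\{0\}$. Under D3 let $\mathcal G_{S,k}$ be increasing finite sets of continuous functions, containing $0$ and a $k^{-3}$-net of $\mathcal H_{S,k}$ in $L^2(\lambda)$. Put $\mathcal G_{\emptyset,k}=[-k,k]$.

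Let $\mu$ be the law of $W_S$. In all three cases, by lemma 1, each $\mathcal G_{S,k}$ is uniformly bounded and $\mu$-GC. Moreover every $g\in\mathcal G_S$ has approximants $g_k\in\mathcal G_{S,k}$ with
$$\sum_kk^4\int(g-g_k)^2d\mu<\infty.\tag{2}$$
These two facts are the only use of the design assumption in this section.

For a structure $a=(M,S)$ other than the full one, let
$$\mathcal F_{a,k}=\{\theta^Tw_M+g(w_S):\ |\theta|_1\le k,\ g\in\mathcal G_{S,k}\}.$$
Put $r=\lceil\log_2n\rceil$. Let $k_n=k_n(a)$ be the largest $k\le r$ with $\mathrm{Rad}(\mathcal F_{a,k},W_{[n]})\le n/k$, or $1$ if there is none. With $\|\cdot\|_n$ the empirical $L^2$ norm, define
$$RSS_n(a)=\inf_{f\in\mathcal F_{a,k_n}}\|Y-f\|_n^2 .$$

Next divide $[0,1]^d$ into $r^d$ equal cells. Let $\hat m^{(-t)}(W_t)$ be the mean of the responses $Y_s$, $s\in[n]\setminus\{t\}$, in the cell of $W_t$, truncated to $[-r,r]$. Take it to be zero if there are none. The leave-one-out criterion of the full model is
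$$CV_n=\frac1n\sum_{t=1}^n\{Y_t-\hat m^{(-t)}(W_t)\}^2 .$$
We say that $a$ *passes* if
$$RSS_n(a)\le CV_n+1/k_n(a).\tag{3}$$
The full structure always passes. The estimator $\hat a_n$ is the first structure that passes.

Choosing a sieve by its empirical Rademacher complexity follows Koltchinskii (2001). Comparing the in-sample fit of a submodel with the out-of-sample fit of a competitor is in the spirit of Wasserman, Ramdas, and Balakrishnan (2020).

**Lemma 2** *Under A2 and A3, $\limsup CV_n\le\sigma^2$ a.s. If $m$ is bounded, then a.s. $CV_n\ge\|\epsilon\|_n^2-1/(2r)$ for all large $n$.*

**Proof of lemma 2** Let $\hat m$ be the truncated cell mean computed from all observations. It is a least squares fit among the step functions on the cells that are bounded by $r$. Likewise $\hat m^{(-t)}$ is such a fit with observation $t$ removed.

These step functions approximate any continuous $f$ uniformly as $r\to\infty$, and A3 implies ergodicity. So $\limsup\|Y-\hat m\|_n^2\le E(Y-f(W))^2$ a.s. Letting $f\to m$ in $L^2$ gives the bound $\sigma^2$.

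Let $Y^*=\max_{t\le n}|Y_t|$, which is $o(\sqrt n)$ a.s. In a cell with $N\ge2$ observations,
$$|\hat m^{(-t)}(W_t)-\hat m(W_t)|\le\min\{2r,\ 2Y^*/(N-1)\}.$$
The squares of these differences therefore sum to at most $8rY^*+r^2$ in any cell. Since $r^d(8rY^*+r^2)=o(n)$, the first claim follows.

Comparing the two least squares problems shows that $|Y_t-\hat m^{(-t)}(W_t)|\ge|Y_t-\hat m(W_t)|$. Hence
$$CV_n\ge\|Y-\hat m\|_n^2\ge\|\epsilon\|_n^2-\frac{2T_{n,r}}n,\qquad T_{n,r}=\Big|\sum_{t=1}^n\epsilon_tm(W_t)\Big|+r\sum_Q\Big|\sum_{t=1}^n\epsilon_t1_Q(W_t)\Big|,$$
where $Q$ runs over the cells. For fixed $r$ the sums over $t$ are martingales, by A2. Doob's inequality gives $E\max_{n\le2^r}T_{n,r}\le Cr^{d+1}2^{r/2}$. The probabilities that this maximum exceeds $2^{r-3}/r$ are thus summable in $r$. As $n>2^{r-1}$, the Borel–Cantelli lemma gives the second claim. ∎

For $c>0$ put $\ell_c(u)=\min(u^2,c)$. The next lemma extends to a random, growing class the observation of Nobel and Dembo (1993) that uniform laws of large numbers survive absolute regularity.

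**Lemma 3** *Under A3 and A4, $k_n\to\infty$ a.s., and for every $c$*
$$\sup_{f\in\mathcal F_{a,k_n}}\Big|\frac1n\sum_{t=1}^n\ell_c(Y_t-f(W_t))-E\ell_c(Y-f(W))\Big|\to0\quad a.s.$$

**Proof of lemma 3** Write $\xi_t=(Y_t,W_t)$ and fix $L$. Let $U_t$ be independent uniform variables, independent of the data. Berbee's (1979) lemma gives a function $\xi_0^*$ of $\xi_0$, $(\xi_s)_{s\le-L}$ and $U_0$ with three properties. It has the law of $\xi_0$, it is independent of $(\xi_s)_{s\le-L}$, and $P(\xi_0^*\ne\xi_0)\le\beta(L)$.

Define $\xi_t^*=(Y_t^*,W_t^*)$ by shifting. It is independent of $(\xi_s,U_s)_{s\le t-L}$, so the $\xi_t^*$ are independent along each residue class modulo $L$. Let $I_1,\dots,I_L$ be these classes within $[n]$, and let $D_n$ count the $t\in[n]$ with $\xi_t^*\ne\xi_t$. Since $(\xi_t,U_t)$ is ergodic, $\lim D_n/n\le\beta(L)$ a.s.

For fixed $k$, the class $\mathcal F_{a,k}$ is bounded by some $B_k$. It is GC for the law of $W$, being the sum of a GC class and a bounded finite dimensional one. Thus
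$$\mathrm{Rad}(\mathcal F_{a,k},W_{[n]})\le\sum_j\mathrm{Rad}(\mathcal F_{a,k},W^*_{I_j})+2B_kD_n\le\{2B_k\beta(L)+o(1)\}n .$$
As $L$ is arbitrary, the left side is $o(n)$. Hence $k_n\to\infty$.

Let $\mathcal L_k=\{\ell_c(y-f(w)):f\in\mathcal F_{a,k}\}$. Symmetrization and the bounded differences inequality give, with probability at least $1-2n^{-3}$,
$$\sup_{h\in\mathcal L_k}\Big|\sum_{t\in I_j}\{h(\xi_t^*)-Eh(\xi_0)\}\Big|\le2\,\mathrm{Rad}(\mathcal L_k,\xi^*_{I_j})+4c\sqrt{n\log n}.$$
Almost surely this holds for all large $n$, simultaneously for $j\le L$ and $k\le r$. Summing over $j$ and returning to the original sample, we obtain
$$\sup_{h\in\mathcal L_{k_n}}\Big|\sum_{t=1}^n\{h(\xi_t)-Eh(\xi_0)\}\Big|\le2L\,\mathrm{Rad}(\mathcal L_{k_n},\xi_{[n]})+3cD_n+o(n).$$
The function $\ell_c$ is $2\sqrt c$-Lipschitz. The contraction inequality (Ledoux and Talagrand 1991, theorem 4.12) gives
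$$\mathrm{Rad}(\mathcal L_{k_n},\xi_{[n]})\le4\sqrt c\,\mathrm{Rad}(\mathcal F_{a,k_n},W_{[n]})+c\sqrt n,$$
which is $o(n)$ by the definition of $k_n$. The upper limit in the lemma is therefore at most $3c\beta(L)$. Let $L\to\infty$. ∎

**Lemma 4** *Let $V_a$ be the space of all variables $\theta^TW_M+g(W_S)$ with $g$ Borel. If $EY^2<\infty$ and $a$ is not valid, then $\inf_{f\in V_a}E\ell_c(Y-f)>\sigma^2$ for some $c$.*

**Proof of lemma 4** Otherwise there are $f_i\in V_a$ such that $u_i=Y-f_i$ satisfies $E\ell_{2^i}(u_i)\le\sigma^2+2^{-i}$. Put $\tilde u_i=u_i1\{u_i^2\le2^i\}$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $\tilde u_i=u_i$ for large $i$.

A subsequence of $\tilde u_i$ converges weakly in $L^2$ to some $u$ with $Eu^2\le\sigma^2$. By Mazur's lemma, suitable convex combinations of later and later terms converge to $u$ a.s. The same combinations of the $u_i$ do so too.

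The space $V_a$ is closed under convergence in probability, being the sum of a closed subspace and a finite dimensional one. So $f=Y-u\in V_a$. Now $E(Y-f)^2\le\sigma^2$ forces $f=m(W)$ a.s., and $a$ is valid. ∎

**Theorem 1** *Assume one of D1–D3, together with A2–A4. Let $a=(M,S)$ be a structure other than the full one. Almost surely, for all large $n$:*

*(a) if $a$ is not valid, it does not pass;*

*(b) if (1) holds with $g\in\mathcal G_S$, it passes.*

*In particular, under A1 the estimator $\hat a_n$ is a.s. equal to the true structure for all large $n$.*

**Proof of theorem 1** In case (a), lemmas 3 and 4 give $\liminf RSS_n(a)>\sigma^2$. By lemmas 2 and 3, the right side of (3) has upper limit at most $\sigma^2$.

In case (b), apply the ergodic theorem to $\sum_kk^4(g-g_k)^2$, which is integrable by (2). It gives a finite random $C$ with $\|g-g_k\|_n\le Ck^{-2}$ for all $n$ and $k$. Here $m$ is bounded, and eventually $|\theta|_1\le k_n\le r$. Lemma 2 then yields, for large $n$,
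$$RSS_n(a)\le(\|\epsilon\|_n+Ck_n^{-2})^2\le\|\epsilon\|_n^2+\frac1{2k_n}\le CV_n+\frac1{k_n}.$$
The last assertion follows because the structures before the true one are not valid. ∎

## 3 Necessity of the condition on the nonparametric component

A selection rule is any sequence of Borel, possibly randomized, maps from samples to structures. It is *consistent* for a process if it returns the true structure with probability tending to one.

**Theorem 2** *Fix one of D1–D3. Let every $\mathcal G_S$, for $S$ nonempty and proper, be an analytic set of nondegenerate continuous functions. The following are equivalent.*

*(1) Some rule is consistent for all independent, identically distributed sequences with bounded response that satisfy A1 and the design assumption.*

*(2) Some rule is a.s. eventually correct for all processes that satisfy A1–A3 and the design assumption.*

*(3) Every $\mathcal G_S$ is a countable union of small sets.*

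We need two topological facts. The first is the usual step in category arguments about consistency; compare Le Cam and Schwartz (1960) and Dembo and Peres (1994). The second is a Cantor–Bendixson argument, of which Solecki (1994) gives a stronger form.

**Lemma 5** *(a) Let $u_n$ be continuous functions on a nonempty completely metrizable space, with $u_n\to0$ pointwise. Then there are a nonempty open set and an $n_0$ such that $u_n\le1/2$ on that set for all $n\ge n_0$.*

*(b) Let $\mathcal G$ be analytic and not a countable union of small sets. There is $g_*\in\mathcal G$ with the following property. For each $\eta>0$ there are a nonempty Polish space $H$ and a continuous map $\tau\mapsto g_\tau\in\mathcal G$, with $\|g_\tau-g_*\|_\infty\le\eta$, under which no nonempty open subset of $H$ has a small image.*

**Proof of lemma 5** For (a), apply Baire's theorem to the closed sets $\{\sup_{n\ge N}u_n\le1/2\}$.

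For (b), write $\mathcal G$ as a continuous image of a Polish space $T$. Let $O$ be the union of the open sets whose images are countable unions of small sets. Countably many of them cover $O$, so its image is again such a union. Thus $T\setminus O$ is closed and nonempty. If $U$ is open and $U\setminus O$ has a small image, then $U\subset O$. Now take $g_*$ in the image of $T\setminus O$, and let $H=\{\tau\in T\setminus O:\|g_\tau-g_*\|_\infty<\eta\}$. ∎

**Proof of theorem 2** Theorem 1 gives (3)⇒(2), and (2)⇒(1) is clear. Suppose that (1) holds and that (3) fails for some $S$. Write $w=(x,z)$ with $z=w_S$.

We shall hide a common cause of $X$ and $Y$ in the fine structure of $Z$, as Shah and Peters (2020) do. The difficulty is to do so with regression functions from the given class, and inside a set of laws on which the rule has converged uniformly.

*Step 1: a set of laws on which the rule has converged.* Take $g_*$ from lemma 5(b). It is continuous and nondegenerate. For each $i\in S$ it therefore has positive $L^2(\lambda)$ distance from the closed subspace of functions
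$$\theta w_i+h(w_{-i}).\tag{4}$$
Choose $\eta$ below all these distances, take the corresponding $H$, and put $B=\|g_*\|_\infty+\eta$. We shall use repeatedly that if $(M',S')$ is valid and $i\notin S'$, then $m$ has the form (4) a.s.

Let $\mathcal R$ consist of the laws of $(X,Z)$ under which $X$ has a conditional density given $Z$ with values in $[1/2,3/2]$. The law of $Z$ is arbitrary under D1, absolutely continuous under D2, and uniform under D3. The set $\mathcal R$ is convex, and complete in total variation.

For $\rho\in\mathcal R$ and $\tau\in H$, let $P(\rho,\tau)$ be the law with
$$W\sim(\lambda+\rho)/2,\qquad Y\in\{-B,B\},\qquad E(Y|W)=g_\tau(Z).$$
Its design dominates $\lambda/2$, so by the choice of $\eta$ its true structure is $(\emptyset,S)$. It satisfies A1 and the design assumption.

Let $\varphi_n$ be the probability, given the sample, that the rule does not return $(\emptyset,S)$. Put $u_n(\rho,\tau)=\int\varphi_n\,dP(\rho,\tau)^{\otimes n}$. These functions are continuous on $\mathcal R\times H$ and tend to zero. By lemma 5(a) there are $\rho_0\in\mathcal R$, $\delta\in(0,1)$, a nonempty open $U\subset H$ and $n_0$ such that
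$$u_n((1-\delta)\rho_0+\delta\rho,\tau)\le1/2\qquad\text{for all }\rho\in\mathcal R,\ \tau\in U,\ n\ge n_0.\tag{5}$$
The design in (5) is $\rho_1+\delta\rho/2$, where $\rho_1=\{\lambda+(1-\delta)\rho_0\}/2$.

*Step 2: a hidden variable.* For an integer $j\ge1$ put $\psi(x)=\prod_{i\notin S}\cos(2\pi jx_i)$. The number $\kappa=\int\psi^2d\lambda$ does not depend on $j$.

We construct a law $\mu$ of $Z$, a constant $c>0$ and, for infinitely many $N$, the following random objects, none of which depends on $j$:

- a point $\tau_N\in U$, with $g_N=g_{\tau_N}$;
- a law $\alpha_N$ of $Z$;
- a function $s_N$ of $z$ with $|s_N|\le1$.

They will be such that
$$\nu_N(dx,dz)=\{1+s_N(z)\psi(x)/2\}\,\lambda(dx)\,\alpha_N(dz)$$
belongs to $\mathcal R$ and has three properties:

(i) $\nu_N\to\lambda\otimes\mu$ weakly, in probability;

(ii) $P(|\int s_Ng_N\,d\alpha_N|\ge c)\to1$;

(iii) for each $n$, the measure $E\nu_N^{\otimes n}$ is at most $2^n(\lambda\otimes\mu)^{\otimes n}$ plus a measure whose mass tends to zero.

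Under D3, the image of $U$ is not totally bounded in $L^2(\lambda)$. It contains a sequence $g_N$ that converges weakly to some $\bar g$, with $\|g_N-\bar g\|_2$ bounded away from zero. Take $\mu=\alpha_N=\lambda$ and $s_N=(g_N-\bar g)/(2B)$. Then $s_N\to0$ weakly and $\int s_Ng_N\,d\lambda=\|g_N-\bar g\|_2^2/(2B)+o(1)$. This gives (i)–(iii).

Under D1 or D2, the image of $U$ is not $\mu$-GC for some $\mu$. Under D2 we take $\mu=\lambda$, and under D1 we use lemma 1(a). Draw $Z_1,\dots,Z_N$ independently from $\mu$, with independent fair signs $\zeta_i$. For some $c>0$ and infinitely many $N$, the variable
$$\sup_{\tau\in U}\Big|\frac1N\sum_{i=1}^N\zeta_ig_\tau(Z_i)\Big|$$
has mean at least $3c$. By bounded differences, it differs from its mean by $o_p(1)$. Choose $\tau_N$ measurably from a countable dense subset of $U$ so as to attain the supremum within $c/2$.

Next choose a nonrandom finite partition of $[0,1]^S$ so fine that, with probability at least $1-1/N$, the function $g_N$ oscillates by at most $c/2$ on every cell. Let $\mu_i$ be $\mu$ conditioned on the cell of $Z_i$, and define
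$$\alpha_N=\frac1N\sum_i\mu_i,\qquad s_N\alpha_N=\frac1N\sum_i\zeta_i\mu_i .$$
Then $\alpha_N\ll\mu$, so $\nu_N\in\mathcal R$, and (ii) holds. Also $\nu_N$ is the average of $N$ independent random probability measures, each with mean $\lambda\otimes\mu$. This gives (i). It gives (iii) too, because the terms of $\nu_N^{\otimes n}$ with a repeated index have total mass at most $n^2/N$.

*Step 3: choice of the frequency.* Let $\omega_j$ be the supremum of $|\int f\psi\,d\rho_1|$ over all $i\notin S$ and all $f$ of the form (4) with $|\theta|\le2B$ and $|h|\le B$.

The measure $\rho_1$ has a bounded density $p$ with respect to the product of $\lambda$ and its $Z$-marginal. When we integrate first over $x_i$, the inner integral is bounded in absolute value by
$$2B\Big|\int x_ip\cos(2\pi jx_i)\,dx_i\Big|+B\Big|\int p\cos(2\pi jx_i)\,dx_i\Big|.$$
The Riemann–Lebesgue lemma and dominated convergence show that $\omega_j\to0$. Fix $j$ with $2\omega_j<\delta\kappa c/4$.

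Put $\bar\rho=\rho_1+(\delta/2)\lambda\otimes\mu$. Each of the above functions satisfies $\int f\psi\,d(\lambda\otimes\mu)=0$, and so
$$\Big|\int f\psi\,d\bar\rho\Big|\le\omega_j.\tag{6}$$

*Step 4: the limiting laws have the full structure.* Let $\pi_N=P((1-\delta)\rho_0+\delta\nu_N,\tau_N)$. This is a random element of the compact space of laws on $[0,1]^d\times\{-B,B\}$. Pass to a subsequence along which it converges in distribution to a random law $\pi$.

By (i), the design of $\pi$ is a.s. $\bar\rho$, which satisfies the design assumption. Let $m_\pi$ be the regression function of $\pi$. We have
$$\int y\psi\,d\pi_N=\int g_N\psi\,d\rho_1+\frac{\delta\kappa}4\int s_Ng_N\,d\alpha_N .$$
The first term is at most $\omega_j$ in absolute value. By (ii) and the portmanteau theorem, a.s.
$$\Big|\int m_\pi\psi\,d\bar\rho\Big|\ge\delta\kappa c/4-\omega_j>\omega_j.\tag{7}$$

Suppose that $m_\pi$ has the form (4) with $i\notin S$. Under $\bar\rho$, the conditional law of $x_i$ given the other coordinates is equivalent to Lebesgue measure. As $|m_\pi|\le B$, we get $|\theta|\le2B$ and $|h|\le B$ a.s. Then (6) contradicts (7).

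Now let $i\in S$. Every $\pi_N$ satisfies $|\int(y-g_*)f\,d\pi_N|\le\eta\int f\,d\pi_N$ for all continuous $f(w)\ge0$. This condition is closed, so it passes to $\pi$. Hence $|m_\pi-g_*|\le\eta$ holds $\bar\rho$-a.s., and so $\lambda$-a.e. The choice of $\eta$ again excludes the form (4).

Thus a.s. only the full structure is valid for $\pi$, and A1 holds for it. Consistency and dominated convergence give
$$E\int\varphi_n\,d\pi^{\otimes n}\to1.\tag{8}$$

*Step 5: the contradiction.* Fix $n\ge n_0$. The measures $\Lambda_N=E\pi_N^{\otimes n}$ converge weakly to $\Lambda=E\pi^{\otimes n}$. Expand $(\rho_1+\delta\nu_N/2)^{\otimes n}$ and apply (iii) to each term. This shows that $\Lambda_N$ is at most
$$\Gamma=2^n(\bar\rho\otimes\text{counting measure on }\{-B,B\})^{\otimes n}$$
plus a measure of vanishing mass.

Approximate $\varphi_n$ in $L^1(\Gamma+\Lambda)$ by continuous functions with values in $[0,1]$. It follows that $\int\varphi_n\,d\Lambda_N\to\int\varphi_n\,d\Lambda$. By (5) the limit is at most $1/2$. This holds for every $n\ge n_0$, contrary to (8). ∎

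The criterion is usually easy to check, since uniform closures, translates and multiples of small sets are small. Suppose that the class is the nonempty nondegenerate part of a separable Fréchet space continuously embedded in $C([0,1]^S)$. Baire's theorem then shows that it satisfies A4 exactly when some neighbourhood of zero is small. The table records whether A4 holds for the nondegenerate members of some familiar classes.

| Continuous functions that are | D1 | D2 | D3 |
|---|---|---|---|
| Hölder, with unknown exponent and constant | yes | yes | yes |
| of bounded variation on $[0,1]$ | yes | yes | yes |
| nondecreasing in each of $q\ge2$ variables | no | yes | yes |
| in the Sobolev space $H^s([0,1]^q)$, $0<s\le q/2$ | no | no | yes |
| defined on $[0,1]$ and infinitely differentiable on $(0,1]$ | no | no | no |

The positive entries follow, row by row, from the Arzelà–Ascoli theorem, Helly's theorem, bracketing on a grid, and Rellich's theorem. The three design families are nested, so by theorem 2 only one negative entry in each row needs checking.

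- In the third row, Baire's theorem would make some relatively open subset of the monotone cone small. But for any Lipschitz $h:[0,1]\to[0,1]$ and large $C$, the function $h(z_1)+C(z_1+z_2-1)$, truncated to $[0,1]$, is monotone. It equals $h$ on $z_1+z_2=1$. Adding a small multiple of it, with $h=\sin^2(Nz_1)$, gives a sequence with no pointwise convergent subsequence.
- In the fourth row there are bumps of height one with arbitrarily small support and $H^s$ norm. So every ball fits all sign patterns on all finite sets, at a fixed amplitude.
- In the last row, every neighbourhood of zero contains the functions $\chi(z)\sin(Nz)$, $N\ge1$, for some small smooth bump $\chi$ near the origin.

Theorem 2 leaves the full model unrestricted. Under D1 this freedom is not the source of the obstruction: it suffices to allow smooth perturbations of the given class.

**Theorem 3** *Let $S$ be nonempty and $j\notin S$. Let $\mathcal G_S$ be an analytic set of nondegenerate functions that is not a countable union of sets small under D1. Then no rule is consistent for all independent, identically distributed sequences with bounded response and arbitrary design of the following two kinds:*

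- *the true structure is $(\emptyset,S)$ and $m\in\mathcal G_S$;*
- *the true structure is $(\emptyset,S\cup\{j\})$ and $m\in\mathcal G_S+C^\infty([0,1]^{S\cup\{j\}})$.*

**Proof of theorem 3** Suppose there is such a rule. Write $x=w_j$ and $z=w_S$, and set the other regressors equal to zero. Take $g_*$ from lemma 5(b). On a sufficiently fine regular grid in $[0,1]^{S\cup\{j\}}$, it does not have the form (4) for any $i\in S$. Choose $\eta$ so small that the same is true of all functions within $\eta$ of $g_*$ on the grid.

Repeat step 1 above with two changes. Replace $\lambda$ by the uniform law on the grid, and let $\mathcal R$ consist of all countably supported laws of $(X,Z)$. We obtain (5), and we may take $\rho_0$ finitely supported. Then $\rho_1$ has finitely many atoms. Inequality (5) extends to every law $\rho$: average it over the empirical measure of $N$ draws from $\rho$, which incurs an error of at most $n^2/N$.

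By lemma 1(a), there are a law $\mu$ and a sequence $g_k$ in the image of $U$ with no subsequence converging in $L^1(\mu)$. Pass to a subsequence that converges at the atoms of $\rho_1$ and satisfies
$$g_k\to\bar g,\qquad 1_{A_k}\to p,\qquad(g_k-\bar g)1_{A_k}\to v$$
weak-star in $L^\infty(\mu)$, where $A_k=\{g_k>\bar g\}$. Then $(g_k-\bar g)1_{A_k^c}\to-v$. Hence $0\le v\le2B\min(p,1-p)$ and $\int v\,d\mu=\frac12\lim\|g_k-\bar g\|_1>0$. With the convention $0/0=0$, put
$$h_1=\bar g+v/p,\qquad h_0=\bar g-v/(1-p).$$
Both functions may be taken bounded by $B$.

Choose a nontrivial closed interval $I\subset[0,1]$ that avoids the $x$-coordinates of the atoms of $\rho_1$, and an affine bijection $\chi:I\to[-2B,2B]$. Apply (5) with the function $g_k$ and with $\rho$ the law of $(X,Z)$ given by
$$Z\sim\mu,\qquad J=1_{A_k}(Z),\qquad X=\chi^{-1}(h_J(Z)-g_*(Z)).$$
On this component of the design, $(Z,J,Y)$ has a bounded density with respect to the product of $\mu$ and counting measure. These densities converge weak-star, and so do their tensor powers. The map from $(Z,J)$ to $X$ does not depend on $k$. The laws of $n$ observations therefore converge on every Borel set to $\pi^{\otimes n}$, for a single law $\pi$. Thus $\int\varphi_n\,d\pi^{\otimes n}\le1/2$ for all $n\ge n_0$.

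Under $\pi$, on the component $\{X\in I\}$, we have $E(Y|Z,J)=h_J(Z)=g_*(Z)+\chi(X)$. At the finitely many other design points, $m_\pi=\lim g_k(z)$. So $m_\pi-g_*$ has an infinitely differentiable version.

On the grid, $m_\pi$ is within $\eta$ of $g_*$, so every regressor in $S$ is nonlinear. If $m_\pi=\theta x+h(z)$, the grid forces $\theta=0$. This is impossible, since on $\{v>0\}$ we have $0<p<1$ and $h_1\ne h_0$. Hence $\pi$ is of the second kind, and the rule is not consistent for it. ∎

## 4 Order determination and the role of mixing

In section 3 the design could be chosen freely. In an autoregression it is generated by the model itself. The criterion nevertheless persists in the basic case of the order determination problem of Cheng and Tong (1992).

**Theorem 4** *Let $\mathcal G$ be an analytic set of continuous functions from $[0,1]$ to $(0,1)$. Consider the stationary, absolutely regular series in $[0,1]$ with a bounded marginal density and*
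$$E(Y_t\mid Y_s,\ s<t)=m(Y_{t-1},Y_{t-2}).$$
*Say that the order is one if $m=g(Y_{t-1})$ a.s. with $g\in\mathcal G$, and two if $m$ is not a.s. a function of $Y_{t-1}$. The two orders can be distinguished consistently if and only if $\mathcal G$ is a countable union of sets totally bounded in $L^2(\lambda)$.*

*Necessity holds already among Markov chains of order one or two whose transition densities are bounded and bounded away from zero.*

**Proof of theorem 4** For sufficiency, apply parts (a) and (b) of theorem 1 to $W_t=(Y_{t-1},Y_{t-2})$ and $a=(\emptyset,\{1\})$. Their proofs use the design assumption only for $W_S$, and do not use nondegeneracy.

For necessity, suppose that the condition fails and that a consistent rule exists. Take $g_*$ from lemma 5(b). Let $p_*(y|y')$ be the exponential tilt of the uniform density that has mean $g_*(y')$. It is bounded, and bounded below by some $b>0$. Take $\eta=b/24$ and the corresponding $H$.

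Put $e(y)=12y-6$, so that $\int e\,dy=0$ and $\int ye\,dy=1$. Let $\mathcal R$ be the complete convex set, under the supremum norm, of Borel functions $q(y,y')$ with $|q|\le b/4$ and $\int q\,dy=\int yq\,dy=0$. Then
$$p_*(y|y')+q(y,y')+(g_\tau-g_*)(y')e(y)$$
is a transition density with mean $g_\tau(y')$, bounded below by $b/2$.

By Doeblin's condition, these chains approach stationarity at a common geometric rate. Their stationary finite dimensional laws are therefore continuous in $(q,\tau)$ for total variation. Lemma 5(a) gives $q_0$, $\delta\in(0,1)$, $U$ and $n_0$ as before. For all $q\in\mathcal R$, $\tau\in U$ and $n\ge n_0$, the rule announces order two with probability at most $1/2$ at $((1-\delta)q_0+\delta q,\tau)$.

The image of $U$ is not totally bounded on at least one half $A$ of $[0,1]$. So it contains a sequence $g_N$ with a weak-star limit $\bar g$ such that $\Delta_N=g_N-\bar g$ satisfies $\Delta_N^21_A\to v$ weak-star, with $\int v>0$. Here $0\le v\le4\eta^2$, and $v=0$ off $A$.

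Let $s_N$ be $\Delta_N1_A$ minus its $L^2$ projection on the affine functions. That projection tends to zero uniformly. For large $N$ we may therefore take $q(y,y')=s_N(y)1_{A^c}(y')$. Together with $g_N$, this gives the transition density
$$p_N(y|y')=\bar p(y|y')+\delta\Delta_N(y)1_A(y)1_{A^c}(y')+\Delta_N(y')e(y)+o(1)$$
uniformly, where $\bar p=p_*+(1-\delta)q_0+(\bar g-g_*)(y')e(y)\ge b/2$.

Start the chain from the uniform law and expand $\prod_{t=1}^Lp_N(y_t|y_{t-1})$. A term vanishes in the weak-star limit if some $\Delta_N(y_t)$ occurs in it exactly once. A square $\Delta_N^2(y_t)$ always comes with $1_A(y_t)$, and contributes $v(y_t)$. The limiting densities thus satisfy $f_0=1$, $f_1=\bar p(y_1|y_0)$ and
$$f_L=\bar p(y_L|y_{L-1})f_{L-1}+\delta1_{A^c}(y_{L-2})v(y_{L-1})e(y_L)f_{L-2}.$$
If $y_{L-2}\in A^c$, then $v(y_{L-2})=0$, so $f_{L-1}=\bar p(y_{L-1}|y_{L-2})f_{L-2}$. The limit is therefore a Markov chain of order two, with transition density
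$$\bar p(y|y')+e(y)K(y',y''),\qquad K(y',y'')=\frac{\delta1_{A^c}(y'')v(y')}{\bar p(y'|y'')}.$$
Since $|eK|\le48\eta^2/b=b/12$, this density is bounded away from zero. Its mean is $\bar g(y')+K(y',y'')$, which depends on $y''$ wherever $v(y')>0$.

All these chains approach stationarity at a common rate. Consider their last $n$ coordinates, and let first $N$ and then $L$ tend to infinity. For the stationary limiting chain, the rule announces order two with probability at most $1/2$ for every $n\ge n_0$. This contradicts consistency. ∎

Take $\mathcal G$ to be all continuous functions from $[0,1]$ to $(0,1)$. The proof then shows that the Markov order of a uniformly ergodic chain on $[0,1]$ cannot be estimated consistently, even when it is known to be one or two. On countable alphabets it can be (Morvai and Weiss 2005).

Theorem 1 needs no mixing rate. We finally show that it does need more than ergodicity. The use of periodic processes to imitate ergodic ones is related to the constructions of Adams and Nobel (1998) and Yao (2026).

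**Theorem 5** *Let $d=2$, let the design be arbitrary, and let $\mathcal G_{\{1\}}$ and $\mathcal G_{\{2\}}$ be the non-affine polynomials, so that A4 holds. No rule is consistent for all stationary ergodic processes satisfying A1 and A2. This remains true when the errors are independent standard normal variables, independent of the regressors.*

**Proof of theorem 5** Suppose there is such a rule. Let $W_t=(X_t,Z_t)$ and $Y_t=X_t+Z_t^2+\epsilon_t$, with errors as stated. Consider the stationary laws of $(W_t)$ with two properties:

- $X_0$ is uniform on $\{0,1\}$ and independent of $Z_0$, which is uniform on $[0,1]$;
- almost surely, $Z_s=Z_t$ implies $X_s=X_t$.

They form a complete space under the metric $\sum_l2^{-l}TV_l$, where $TV_l$ is the total variation distance between the laws of $l$ consecutive values. The ergodic laws form a nonempty $G_\delta$ subset $\Omega$, since ergodicity is a $G_\delta$ property already in the weak topology.

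For every law in $\Omega$, the true structure has $X$ linear and $Z$ nonlinear. Let $u_n$ be the probability that the rule returns $(\emptyset,\{2\})$. By lemma 5(a), $u_n\le1/2$ for all $n\ge n_0$ on a neighbourhood in $\Omega$ of some law $P$.

Draw independent blocks of length $N$ from $P$. Repeat each block $J$ times, concatenate the results, and shift by a uniform phase modulo $NJ$. The resulting law $P_{N,J}$ is ergodic. It belongs to $\Omega$, because independent blocks a.s. share no value of $Z$. Its distance from $P$ is at most $\sum_l2^{-l}l/N=2/N$. Thus, for large $N$, we have $u_n(P_{N,J})\le1/2$ for all $J$ and all $n\ge n_0$.

Letting $J\to\infty$ gives the same bound for the law $P_N$ that repeats one random block forever. This law is a mixture of periodic, hence ergodic, laws. Under each of them $Z$ takes finitely many values and $X$ is a function of $Z$, so $m$ agrees with a polynomial in $Z$.

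Since $P$ is ergodic, the block contains three different values of $Z$ with the same value of $X$ with probability above $3/4$, once $N$ is large. For such a block the true structure is $(\emptyset,\{2\})$, and A1 holds. Consistency and Fatou's lemma give $\liminf_nu_n(P_N)\ge3/4$, a contradiction. ∎

## References

Adams, T. M. and A. B. Nobel (1998). On density estimation from ergodic processes. *Ann. Probab. 26*, 794–804.

Avramidis, P. (2003). Selecting regressors in partially linear models: A technical report. Department of Statistics, London School of Economics.

Benedek, G. M. and A. Itai (1994). Nonuniform learnability. *J. Comput. System Sci. 48*, 311–323.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Amsterdam: Mathematisch Centrum.

Bunea, F. (2004). Consistent covariate selection and post model selection inference in semiparametric regression. *Ann. Statist. 32*, 898–927.

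Cheng, B. and H. Tong (1992). On consistent nonparametric order determination and chaos. *J. Roy. Statist. Soc. Ser. B 54*, 427–449.

Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. *Ann. Statist. 22*, 106–117.

Gao, J. and H. Tong (2004). Semiparametric non-linear time series model selection. *J. Roy. Statist. Soc. Ser. B 66*, 321–336.

Györfi, L., T. Linder, and H. Walk (2023). Lossless transformations and excess risk bounds in statistical inference. *Entropy 25*, 1394.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Trans. Inform. Theory 47*, 1902–1914.

Le Cam, L. and L. Schwartz (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist. 31*, 140–150.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Berlin: Springer.

Lundborg, A. R., I. Kim, R. D. Shah, and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. arXiv:2211.02039.

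Morvai, G. and B. Weiss (2005). Order estimation of Markov chains. *IEEE Trans. Inform. Theory 51*, 1496–1497.

Nobel, A. and A. Dembo (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett. 17*, 169–172.

Rosenthal, H. P. (1974). A characterization of Banach spaces containing $\ell^1$. *Proc. Nat. Acad. Sci. USA 71*, 2411–2413.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist. 48*, 1514–1538.

Solecki, S. (1994). Covering analytic sets by families of closed sets. *J. Symbolic Logic 59*, 1022–1031.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist. 5*, 595–620.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields 155*, 911–934.

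Wasserman, L., A. Ramdas, and S. Balakrishnan (2020). Universal inference. *Proc. Nat. Acad. Sci. USA 117*, 16880–16890.

Yao, Q. and H. Tong (1994). On subset selection in non-parametric stochastic regression. *Statistica Sinica 4*, 51–70.

Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.
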